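# Matching Accuracy at Minimal Drift: The Price of Gradient-Free Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ES) can match the accuracy of gradient-based fine-tuning, but they move the weights much farther. Hoy, Wang and Pan traced this drift to a random walk in reward-irrelevant directions. We ask how much of it is forced by the absence of gradients. We answer for every smooth reward that sees the weights through unknown low-dimensional subspaces of the hidden spaces. For one $n\times n$ matrix and $1\ll q\ll n$ reward comparisons, the least drift with which any algorithm can reach a target reward is asymptotically between $1/\ln 2$ and $\pi$ times $nD/q$. Here $D$ is the smallest Schatten-$2/3$ quasi-norm of a solution. For best-of-$K$ selection, the ratio of the two constants tends to one as $K$ grows. The theorem also covers networks of many matrices with shared hidden spaces. ES, like every rotation-equivariant method, needs drift of order $n/\sqrt q$. It is therefore quadratically suboptimal in the query budget, and ES on low-rank factors closes the gap. For a generic old task of large effective rank, forgetting can fall as $1/q^2$ instead of $1/q$. It can fall no faster, even with replay.

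## 1 Introduction

Language models are often post-trained from rewards alone. Group Relative Policy Optimization (GRPO) does this by backpropagation (Shao et al., 2024). ES uses only the rewards of randomly perturbed models, and reaches comparable accuracy (Qiu et al., 2025).

The two methods leave very different models. Hoy, Wang and Pan (2026) found ES updates about a hundred times larger than GRPO updates, and broader changes on other tasks. They showed that the ES displacement follows the random-walk law
$$\mathbb E\|\theta_T-\theta_0\|^2\approx \frac{\alpha^2Td}{N}=(\alpha T)^2\,\frac dq ,\tag{1}$$
with step size $\alpha$, $T$ steps, population $N$, $d$ parameters and $q=NT$ evaluations. At a fixed amount of task progress $\alpha T$, halving the drift costs four times as many evaluations. Their analysis concerns one algorithm. It does not say whether (1) is a defect of ES or a cost that every gradient-free learner must pay.

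In this paper we optimize over all algorithms. We keep their picture of a reward with few relevant directions, and add the fact that the parameters form matrices acting between hidden spaces. In this model we determine the least drift compatible with a given reward. Some drift is unavoidable, and (1) has the best possible order among methods that treat the parameters as a flat vector. It is not the best possible order overall.

The reason is that a low-rank update is a product of factors. Each factor can be learned separately, and the gains from averaging then multiply. A counting argument shows that no other use of the queries does better.

Our contributions are:

1. Matching upper and lower bounds on the drift needed to reach any target on any $C^1$ landscape of the model. No concavity is assumed, and the constants do not depend on the landscape or its rank (Theorem 2).
2. A quadratic separation between ES and the optimum, which persists with noisy or exact rewards. For quadratic landscapes, a simple algorithm attains the optimal rate from a polynomial budget (Propositions 4–6).
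3. The optimal order of forgetting, with or without replay (Proposition 7).

## 2 Related Work

**Drift and forgetting in ES.** Abdi et al. (2026) linked forgetting under ES to large, dense updates. Hoy et al. (2026) derived (1), which is the closest earlier result. Ba et al. (2026) report similarly large drift, and Dailey et al. (2026) observe the $N^{-1/2}$ scaling of the update. Proposed remedies include decay toward the base model (Schweighofer et al., 2026) and search among directions supplied by gradient steps (Gu et al., 2026). We know of no earlier lower bound on drift at matched reward that holds for all gradient-free algorithms.

**Low-rank gradient-free methods.** Perturbing low-rank adapters is established practice (Malladi et al., 2023; Korotyshova et al., 2025), as is summing low-rank perturbations (Chen et al., 2025; Sarkar et al., 2025). Allen et al. (2026) recover a rank-$k$ gradient from order $kn$ queries. Huang et al. (2021) use noisy power iteration (Hardt and Price, 2014) for low-rank bandits, and our alternating algorithm borrows that idea. Kacham and Woodruff (2023) prove lower bounds for adaptive matrix recovery. These works study convergence or recovery. We study the norm of the solution, mainly at budgets too small to recover even one gradient.

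**Techniques.** Counting the possible transcripts of a comparison-based algorithm is due to Teytaud and Gelly (2006). Using isoperimetry to bound polynomials of Gaussians goes back to Borell (see Ledoux and Talagrand, 1991, §3.2). The link between three-factor weight decay and the Schatten-$2/3$ quasi-norm is known (see Dai et al., 2021). The constant $c_K$ below is a mirrored version of the classical progress coefficient of ES (Beyer, 2001).

## 3 Methodology

Throughout, $\|\cdot\|$ is the Euclidean norm of all entries of a vector, matrix, tensor or family of these. Singular values are written $s_i$.

### 3.1 Landscapes

The basic case is an update $\Delta=\theta-\theta_0$ to one $n\times n$ matrix, with reward
$$R(\Delta)=g(U_1^\top\Delta\,U_2).$$
The *frames* $U_1,U_2\in\mathbb R^{n\times k}$ have orthonormal columns and are unknown. They span the output and input directions that matter to the task. A quadratic $g$ gives a low-rank quadratic landscape of the kind studied by Hoy et al.

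We treat whole networks and flat vectors in the same notation. Let $\mathcal V$ be a finite set of hidden spaces, each a copy of $\mathbb R^n$. Let $\mathcal E$ be a finite family of parameter blocks. Each block $e=(v_1,\dots,v_p)$ joins $p$ distinct spaces and holds a tensor $\Delta_e\in(\mathbb R^n)^{\otimes p}$. Matrices have $p=2$, and different blocks may share a space such as the residual stream. A flat vector is one block with $p=1$.

For matrices $A=(A_v)$ and tensors $B=(B_e)$ of matching sizes, define
$$(A\cdot B)_e=(A_{v_1}\otimes\dots\otimes A_{v_p})B_e .$$
For $p=2$ this is $A_{v_1}B_eA_{v_2}^\top$. Note that $A\cdot(A'\cdot B)=(AA')\cdot B$. With one frame $U_v\in\mathbb R^{n\times k}$ per space, the reward is
$$R(\Delta)=g(X),\qquad X=U^\top\!\cdot\Delta ,$$
where $g$ is any $C^1$ function. We call $X$ the *latent* update and $\|\Delta\|$ the *drift*. There are $d=|\mathcal E|n^p$ parameters and $r=|\mathcal E|k^p$ latent coordinates.

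Unless stated otherwise, the frames are independent and uniformly distributed. All our algorithmic guarantees hold for every fixed choice of frames.

### 3.2 Gradient-free algorithms

An algorithm makes $q$ adaptive queries and returns an update. It may know $g$ and may use a random seed independent of the frames.

A *selection query* submits $K$ updates and receives the index of the best, with ties going to the first. A *comparison* is the case $K=2$. Our main lower bound allows any queries with at most $K$ possible answers. For example, a single pass/fail rollout has $K=2$, and accuracy on 200 prompts has $K=201$.

Fix a target $\tau$ with $g(0)<\tau<\sup g$. The *optimal drift* $\Lambda^*(n,q)$ is the infimum of those $\Lambda$ for which some algorithm with $q$ selection queries achieves
$$R(\Delta)>\tau\quad\text{and}\quad\|\Delta\|\le\Lambda$$
with probability at least $1/2$.

### 3.3 The price of a solution

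Define the *price* of a latent update by
$$\mathcal P(X)=\inf\Big\{\|B\|\,\big(\|A\|^2/p\big)^{p/2}\ :\ X=A\cdot B\Big\},$$
where the matrices $A_v$ have $k$ rows and any common number of columns.

**Proposition 1 (The price is a weight-decay cost).** *We have $\|X\|\le\mathcal P(X)<\infty$ and*
$$\mathcal P(X)^{2/(p+1)}=\inf_{X=A\cdot B}\frac{\|A\|^2+\|B\|^2}{p+1}.$$
*For a flat vector, $\mathcal P(X)=\|X\|$. If $p=2$ and no two blocks share a space, then $\mathcal P$ is the Schatten-$2/3$ quasi-norm,*
$$\mathcal P(X)=\Big(\sum_e\sum_i s_i(X_e)^{2/3}\Big)^{3/2}.$$
Proof in A.2.

The task enters our bounds through two positive numbers:
$$D=\inf\{\mathcal P(X):g(X)>\tau\},\qquad D_2=\inf\{\|X\|:g(X)>\tau\}.$$
The second is the least drift available to a learner that knows the frames. For one matrix, $D_2\le D\le kD_2$ by Hölder's inequality.

### 3.4 Factored evolution strategies

Let $K$ be even, and put $c_K=\mathbb E\max_{j\le K/2}|z_j|$ for independent standard normals $z_j$. Then $c_2^2=2/\pi$, and $c_K^2/(2\ln K)\to1$ as $K\to\infty$.

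A *probe* consists of factors $Z_v\in\mathbb R^{n\times k}$ and a core $B\in\mathbb R^r$. A *generation of size $N$* at this probe repeats the following $N$ times. Draw $K/2$ standard Gaussian perturbations $\epsilon_j$ of the factors. Submit the $K$ updates $(Z\pm\sigma\epsilon_j)\cdot B$, and record the signed perturbation $w_i$ that wins. The generation returns
$$W\cdot B,\qquad W=\frac{\sqrt p}{c_KN}\sum_{i=1}^N w_i .\tag{2}$$

*Factored ES* takes a radius $D'$ as input and uses $\sigma=1/q$.

1. Draw $J=\lfloor q^{1/4}\rfloor$ independent probes, with $Z$ standard Gaussian and $B$ uniform in the ball of radius $D'$.
2. Run a generation of size $N_0=\lfloor q^{1/2}\rfloor$ at each probe. Find the best of the $J$ returned updates by comparisons.
3. Spend all remaining queries on one fresh generation at the winning probe, and output its update.

## 4 Theoretical Results

### 4.1 The price determines the optimal drift

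**Theorem 2 (Optimal drift).** *Fix $\mathcal V,\mathcal E,p,k$, an even $K$, a $C^1$ function $g$ and a target $\tau$. As $\min(n,q)\to\infty$,*
$$(1-o(1))\Big(\frac{pn}{2q\ln K}\Big)^{p/2}D\ \le\ \Lambda^*(n,q)\ \le\ (1+o(1))\Big(1+\frac{pn}{c_K^2\,q}\Big)^{p/2}D .$$
*For each $D'>D$, factored ES meets the upper bound with $D'$ in place of $D$, with probability tending to one.* Proof in A.3 and A.4.

For matrices, comparisons and $1\ll q\ll n$, this reads
$$\frac{1-o(1)}{\ln2}\,\frac{nD}{q}\ \le\ \Lambda^*\ \le\ (\pi+o(1))\,\frac{nD}{q}.$$
In the same regime, the ratio of the two bounds tends to one as $K\to\infty$. The exact rate of exchange is therefore $\Lambda^*\sim nD/I$, where $I=q\ln K$ is the feedback measured in nats.

The lower bound follows from a finite-sample inequality that does not mention the reward.

**Proposition 3 (Feedback limits the price).** *Let $\delta\in(0,1)$ and suppose that $b=\sqrt k+\sqrt{2\ln(2|\mathcal V|/\delta)}<\sqrt n$. Let an algorithm receive $q$ answers with $K$ possible values each, produced by any mechanism. With probability at least $1-\delta$, its output satisfies*
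$$\mathcal P(U^\top\!\cdot\Delta)\le\left(\frac{\sqrt{2q\ln K+2\ln(1/\delta)}+k\sqrt{2|\mathcal V|}}{\sqrt p\,(\sqrt n-b)}\right)^{p}\|\Delta\| .$$
Proof in A.3.

### 4.2 ES is quadratically suboptimal

Call an algorithm *structure-blind* if rotating the landscape by any orthogonal map of $\mathbb R^d$ rotates the law of its output in the same way. Full-parameter Gaussian ES is structure-blind. This remains true with any population schedule, any reward shaping, and decay toward the base model.

**Proposition 4 (The random-walk law is optimal for structure-blind methods).** *Fix any frames and let $\min(n,q)\to\infty$. Suppose a structure-blind algorithm with $K$-valued answers achieves $R(\Delta)>\tau$ and $\|\Delta\|\le\Lambda$ with probability at least $1/2$. Then*
$$\Lambda\ge(1-o(1))\,D_2\sqrt{\frac{d}{2q\ln K}} .$$
*With selection queries, a structure-blind algorithm achieves $\Lambda=(1+o(1))D_2\sqrt{1+d/(c_K^2q)}$.* Proof in A.5.

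For one matrix, ES thus needs drift of order $nD_2/\sqrt q$, while the optimum has order $nD/q$. No tuning of ES removes this gap.

### 4.3 Precision and noise do not change the exponent

**Proposition 5 (Other kinds of feedback).**

*(a) Suppose each query reveals the entire latent value of the submitted update, and hence its exact reward. With probability at least $1-\delta$, the output satisfies*
$$\|U^\top\!\cdot\Delta\|\le\Big(\frac{p\,|\mathcal E|\,r\,(q+1)}{\delta n}\Big)^{p/2}\|\Delta\| .$$
*A structure-blind algorithm with exact rewards satisfies $\|U^\top\!\cdot\Delta\|^2\le\frac{r(q+1)}{\delta d}\|\Delta\|^2$ with the same probability.*

*(b) Suppose $g$ is also Lipschitz with values in $[0,1]$, and each query returns one independent Bernoulli sample with mean $R$. For all large $q\le n$, the least drift that reaches the target with probability $1/2$ is $\Theta((n/q)^{p/2})$. The constants depend on the task but not on $n$ or $q$.*

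Proof in A.6.

### 4.4 A polynomial budget suffices on quadratic landscapes

On an arbitrary landscape, factored ES may need many probes before it finds a good one. The following algorithm for one matrix avoids that search.

*Alternating ES* starts at $\Delta=0$ and repeats these steps for $T$ rounds:

1. Draw $y\sim\mathcal N(0,I_n)$. Make $N$ comparisons of $\Delta\pm\sigma\epsilon y^\top$, each with a fresh $\epsilon\sim\mathcal N(0,I_n)$. Let $u$ be the mean of the winning vectors $\pm\epsilon$.
2. Obtain $v$ in the same way from $N$ comparisons of $\Delta\pm\sigma u\epsilon^\top$.
3. Replace $\Delta$ by $\Delta+\alpha uv^\top$ if this strictly improves the reward.

**Proposition 6 (Alternating ES).** *Let $g$ have an $L$-Lipschitz gradient and a maximum $g^*=g(X^*)>g(0)$. Assume $\|\nabla g\|^2\ge2\mu(g^*-g)$ with $\mu>0$. Put $\kappa=L/\mu$ and $h_0^2=g^*-g(0)$. For $\varepsilon\in(0,1)$, choose*
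$$T=\Big\lceil\frac{80\kappa k}{\sqrt\varepsilon}\Big\rceil,\qquad N=\Big\lfloor\frac{q/T-1}{2}\Big\rfloor,\qquad \alpha=\frac{h_0}{L}\sqrt{\frac{\varepsilon\mu}{2k}} .$$
*Suppose $7kT\le q\le n$ and $\sigma$ is sufficiently small, independently of $n$. Then with probability at least $3/4$,*
$$g^*-R(\Delta)\le\varepsilon h_0^2\qquad\text{and}\qquad\|\Delta\|\le C\kappa k\,\varepsilon^{-1/4}\,\|X^*\|\,\frac nq ,$$
*where $C$ is universal. If $g$ is quadratic, every $\sigma>0$ works.* Proof in A.7.

**Remark 1 (The factor $k$ is necessary).** Take $g(X)=-\frac12\|X-I_k\|^2$ and $\varepsilon=1/4$. Any solution has $\sum_i(s_i-1)^2\le k/4$, so $\sum_i s_i^{2/3}\ge\sum_i\min(s_i,1)\ge k/2$. Its price is thus at least $2^{-3/2}k\|X^*\|$. By Proposition 3, alternating ES is optimal here up to a universal constant throughout the stated range of $q$.

### 4.5 Forgetting follows drift, even with replay

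An algorithm might try to drift only in directions that an old task ignores. Consider one matrix, and model the increase in the old loss by
$$\ell(\Delta)=\|C_1^\top\Delta\,C_2\|^2 .$$
The columns of $C_i$ are independent $\mathcal N(0,\lambda_{ij}I_n)$ vectors, independent of the frames and the seed. Define the mean curvature and effective rank by
$$\bar\lambda=\Big(\sum_j\lambda_{1j}\Big)\Big(\sum_j\lambda_{2j}\Big),\qquad m=\min_{i=1,2}\frac{(\sum_j\lambda_{ij})^2}{\sum_j\lambda_{ij}^2}.$$

**Proposition 7 (Forgetting).** *An algorithm that never consults the old task has $\mathbb E[\ell(\Delta)\mid\Delta]=\bar\lambda\|\Delta\|^2$. An algorithm whose $q$ answers are $K$-valued and may depend on both tasks has*
$$\ell(\Delta)\ge\tfrac14\bar\lambda\|\Delta\|^2$$
*with probability at least $1-2K^qe^{-m/16}$.* Proof in A.8.

Replay therefore gains at most a constant factor until the feedback is comparable to the effective rank of the old task. Table 1 collects the resulting laws.

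**Table 1.** Optimal orders at matched reward for one matrix, with $K$ fixed and $1\ll q\ll\min(n,m)$.

| Learner | Drift | Forgetting |
|---|---|---|
| Frames known | $D_2$ | $\bar\lambda D_2^2$ |
| Best structure-blind method (the class containing ES) | $nD_2/\sqrt q$ | $\bar\lambda n^2D_2^2/q$ |
| Best gradient-free method | $nD/q$ | $\bar\lambda n^2D^2/q^2$ |

## 5 Theoretical Interpretation

This section gives intuition. The proofs do not rely on it.

**Why the exponent changes.** Take the reward $a^\top\Delta b$ with unit vectors $a,b$. Averaging $q$ winning perturbations of the whole matrix gives a constant signal and noise of norm about $n/\sqrt q$.

Instead, spend $q/2$ comparisons on each factor. Each average has signal $\sqrt{2/\pi}$ and norm about $\sqrt{2n/q}$. Their outer product, rescaled to unit signal, has norm about $\pi n/q$. Each factor still obeys the random-walk law (1), but the product benefits from averaging twice.

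**Why the exponent $2/3$ appears.** If the $i$-th singular pair of $X$ receives $N_i$ queries, it contributes squared drift proportional to $s_i^2n^2/N_i^2$. Under a fixed total budget, the best allocation is $N_i\propto s_i^{2/3}$.

**Remark 2 (The geometry differs on the task subspace too).** Let $g(X)=\operatorname{tr}X$. The minimum-norm way to reach the level $\tau$ is $\tau I_k/k$, whose price is $\sqrt k\,\tau$. A rank-one solution has price $\tau$. By Proposition 3 and Theorem 2, copying the minimum-norm solution costs order $\sqrt k$ times more drift than matching its reward. An optimal gradient-free learner must therefore choose a different solution, even after the irrelevant directions are projected away.

## 6 Discussion

Within this model, the question left open by the random-walk law has a complete answer. Without gradients, matching accuracy forces excess drift whenever the budget is small compared with the width. The necessary amount is set by the price of the task, and ES exceeds it by a factor of order $\sqrt q\,D_2/D$.

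The results have three limitations. First, the relevant subspaces are fixed and exactly low-dimensional, whereas in a real network they move with the weights. Methods that inspect activations receive additional information about them. Second, the upper bound of Theorem 2 is asymptotic, and only Proposition 6 gives an explicit budget. The exact constant for $K=2$ remains open within a factor $\pi\ln2<2.2$. Third, we report no experiments. Hoy et al. measured GRPO stable ranks of 60–103. For such $k$, their budgets are comparable to $k^2$, so our asymptotics make no numerical prediction for their runs.

## A Detailed derivations of theoretical results

### A.1 Setup

We use four published facts.

**(F1)** If a closed set has standard Gaussian measure at least $1/2$, its closed $s$-neighbourhood has measure at least $1-\frac12e^{-s^2/2}$ (Borell, 1975).

**(F2)** For an $n\times k$ standard Gaussian matrix, each of the events $s_{\min}<\sqrt n-\sqrt k-t$ and $s_{\max}>\sqrt n+\sqrt k+t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

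**(F3)** For $a_i\ge0$ and independent standard normals $z_i$, we have $\sum a_iz_i^2\ge\sum a_i-2\|a\|\sqrt x$ with probability at least $1-e^{-x}$ (Laurent and Massart, 2000, Lemma 1).

**(F4)** For $\theta>0$, Horn's product inequality gives $\sum_i s_i(ABC)^\theta\le\sum_i\big(s_i(A)s_i(B)s_i(C)\big)^\theta$ (Horn and Johnson, 1991, §3.3).

We also use a consequence of the AM–GM inequality:
$$\|(A\cdot B)_e\|\le\|B_e\|\prod_{v\in e}\|A_v\|_{\rm op}\le\|B_e\|\Big(\frac1p\sum_{v\in e}\|A_v\|_{\rm op}^2\Big)^{p/2}.\tag{3}$$

### A.2 Price analysis

*Proof of Proposition 1.* Inequality (3) gives $\|X\|\le\mathcal P(X)$, because the spaces of a block are distinct. Taking $A_v=I_k$ shows that the price is finite.

Replacing $(A,B)$ by $(tA,t^{-p}B)$ leaves $A\cdot B$ unchanged. By AM–GM,
$$\inf_{t>0}\frac{t^2\|A\|^2+t^{-2p}\|B\|^2}{p+1}=\Big(\|B\|^2\big(\|A\|^2/p\big)^p\Big)^{1/(p+1)} .$$
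This proves the weight-decay formula. For a flat vector, take $A=X$ and $B=1$.

If $p=2$ and no space is shared, the weight-decay formula splits over the blocks. For $X=A_1BA_2^\top$, (F4) and AM–GM give
$$\sum_i s_i(X)^{2/3}\le\tfrac13\big(\|A_1\|^2+\|B\|^2+\|A_2\|^2\big).$$
Equality holds when each factor takes the cube roots of the singular values in an SVD of $X$. ∎

### A.3 Lower bound analysis

*Proof of Proposition 3.* Let $G_v\in\mathbb R^{n\times k}$ be independent standard Gaussian matrices, and put $w=k\sqrt{2|\mathcal V|}$.

**One fixed update.** Fix $\Delta\neq0$ and $s>0$. We claim that with probability at least $1-\frac12e^{-s^2/2}$,
$$\mathcal P(G^\top\!\cdot\Delta)\le\big((s+w)/\sqrt p\big)^p\,\|\Delta\| .\tag{4}$$
Choose $t^2=s\sqrt{2/|\mathcal V|}$, so that $k/t^2=w/(2s)$ and $t^2k|\mathcal V|=sw$. Define
$$M_v(G)=\begin{pmatrix}I_n\\ t^{-1}G_v^\top\end{pmatrix}.$$
Then $M_v^\top M_v\succeq I_n$ and $\mathbb E\,M_v^\top M_v=(1+\frac w{2s})I_n$. The matrices attached to any one block are independent. Hence $\|M(G)\cdot\Delta\|^2-\|\Delta\|^2$ is nonnegative, with mean $\big((1+\frac w{2s})^p-1\big)\|\Delta\|^2$.

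By convexity, twice this mean is at most $\big((1+\frac ws)^p-1\big)\|\Delta\|^2$. Markov's inequality therefore shows that the closed set
$$\mathcal G=\big\{G:\ \|M(G)\cdot\Delta\|^2\le(1+w/s)^p\|\Delta\|^2\big\}$$
has measure at least $1/2$. By (F1), with the claimed probability we can write $G=G'+H$ with $G'\in\mathcal G$ and $\|H\|\le s$.

Set $A_v=\begin{pmatrix}H_v^\top& tI_k\end{pmatrix}$ and $B=M(G')\cdot\Delta$. Since $A_vM_v(G')=G_v^\top$, we have $G^\top\!\cdot\Delta=A\cdot B$. Also $\|A\|^2\le s^2+sw$. Thus
$$\mathcal P(G^\top\!\cdot\Delta)\le\Big(\frac{(1+w/s)(s^2+sw)}{p}\Big)^{p/2}\|\Delta\|,$$
which is (4). For $\Delta=0$, (4) is trivial.

**All possible outputs.** Realize the frames as $U_v=G_vS_v^{-1}$, where $S_v=(G_v^\top G_v)^{1/2}$. Condition on the algorithm's seed. Its output then belongs to a list of at most $K^q$ updates, and this list does not depend on $G$. Take $s^2=2q\ln K+2\ln(1/\delta)$. By a union bound, (4) holds for the whole list with probability at least $1-\delta/2$.

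**Normalizing the frames.** By (F2), with probability at least $1-\delta/2$ we have $\|S_v^{-1}\|_{\rm op}\le(\sqrt n-b)^{-1}$ for all $v$. A factorization $G^\top\!\cdot\Delta=A\cdot B$ gives $U^\top\!\cdot\Delta=(S^{-1}A)\cdot B$. Therefore
$$\mathcal P(U^\top\!\cdot\Delta)\le(\sqrt n-b)^{-p}\,\mathcal P(G^\top\!\cdot\Delta),$$
and the proposition follows. ∎

*Proof of the lower bound in Theorem 2.* Take $\delta=1/4$. The event in Proposition 3 intersects any success event of probability at least $1/2$. On the intersection, $\mathcal P(U^\top\!\cdot\Delta)\ge D$ and $\|\Delta\|\le\Lambda$. Rearrange and let $\min(n,q)\to\infty$. ∎

### A.4 Factored ES analysis

*Proof of the upper bound in Theorem 2.* Fix $D'>D$ and any frames. For $k\times k$ matrices $A_v$, write $f(A,B)=g(A\cdot B)$. Then $R(Z\cdot B)=f(U^\top Z,B)$.

**A probe that points at itself.** We first find $(A_*,B_*)$ such that
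$$\|A_*\|^2=p,\quad\|B_*\|<D',\quad f(A_*,B_*)>\tau,\quad\nabla_Af(A_*,B_*)\text{ is a positive multiple of }A_* .\tag{5}$$

By the definition of $D$ and rescaling, there is a pair with $g(A_0\cdot B_0)>\tau$, $\|A_0\|^2<p$ and $\|B_0\|<D'$. We may assume its matrices are $k\times k$. If they have fewer columns, pad with zeros. If they have more, choose $O_v$ with $k$ orthonormal columns whose span contains the row space of $(A_0)_v$. Then pass to $(A_0O,\,O^\top\!\cdot B_0)$, which has the same product and no larger norms.

For $\nu>0$, the function
$$A\mapsto f(A,B_0)-\frac{\nu}{p-\|A\|^2}$$
attains its maximum over $\|A\|^2<p$ at some $A_1$. For small $\nu$, its value at $A_0$ exceeds $\tau$. Hence $f(A_1,B_0)>\tau>g(0)$, and so $A_1\ne0$. Stationarity gives
$$\nabla_Af(A_1,B_0)=2\nu\,(p-\|A_1\|^2)^{-2}A_1 .$$
Let $t=\sqrt p/\|A_1\|>1$ and $(A_*,B_*)=(tA_1,t^{-p}B_0)$. Since $f(A,B_*)=f(A/t,B_0)$, (5) follows.

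Choose $\gamma>0$ with $f(A_*,B_*)>\tau+4\gamma$. By continuity, $(A_*,B_*)$ has an open neighbourhood $\mathcal O\subset\{\|B\|<D'\}$ on which
$$\nabla_Af\neq0\qquad\text{and}\qquad f\big(\sqrt p\,\nabla_Af/\|\nabla_Af\|,\,B\big)>\tau+4\gamma .\tag{6}$$

**One generation.** Consider a probe with $U^\top Z=A$. The winner of each query depends only on $A$, $B$ and the standard Gaussian arrays $\xi_j=U^\top\epsilon_j$. Let $F_\sigma(A,B)=\mathbb E[U^\top W]$. It does not depend on $n$ or $N$, and it has three properties.

- $\|F_\sigma\|\le\sqrt p$. Indeed, $\langle U^\top w_i,a\rangle\le\max_j|\langle\xi_j,a\rangle|$ for every unit array $a$, and the right side has mean $c_K$.
- $\mathbb E\|U^\top W-F_\sigma\|^2\le C_0/N$, where $C_0=pKk^2|\mathcal V|/(2c_K^2)$. This holds because the $w_i$ are independent and $\|U^\top w_i\|^2\le\sum_j\|\xi_j\|^2$.
- If $\nabla_Af\ne0$, then $F_\sigma\to\sqrt p\,\nabla_Af/\|\nabla_Af\|$ as $\sigma\to0$. Almost surely, for small $\sigma$ the winner is the signed $\xi_j$ with the largest inner product with the gradient. That vector has mean $c_K\nabla_Af/\|\nabla_Af\|$, and dominated convergence applies.

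**Reward.** Put $\varphi(A,B)=f(F_{1/q}(A,B),B)$. The latent probes $(U^\top Z,B)$ are independent. Their law does not depend on $n$ or $q$, and it gives $\mathcal O$ positive probability. By (6), the third property and Fatou's lemma, the probability that a probe has $\varphi>\tau+4\gamma$ stays bounded away from zero. As $J\to\infty$, some probe has this property with probability tending to one.

The function $f$ is uniformly continuous on $\{\|A\|\le\sqrt p+1,\ \|B\|\le D'\}$. Choose $\zeta\in(0,1)$ so that moving $A$ by at most $\zeta$ in this set changes $f$ by less than $\gamma$. The final generation has size $N=(1-o(1))q$. By Chebyshev's inequality, all $J+1$ generations have $\|U^\top W-F_{1/q}\|\le\zeta$, except with probability at most
$$C_0\zeta^{-2}(J/N_0+1/N)\to0 .$$
On these events, the best update in step 2 has reward above $\tau+3\gamma$. Its probe therefore has $\varphi>\tau+2\gamma$, and the final reward exceeds $\tau+\gamma$.

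**Drift.** The components of the perturbations orthogonal to the frames are independent of the winning indices and signs. In an orthonormal basis of the complement, $W_v^\perp=(I-U_vU_v^\top)W_v$ is therefore an $(n-k)\times k$ matrix with independent $\mathcal N(0,p/(c_K^2N))$ entries. By (F2), with probability tending to one,
$$\|W_v^\perp\|_{\rm op}^2\le(1+o(1))\frac{pn}{c_K^2q}\quad\text{for all }v .$$
The first two properties above give $\|U^\top W\|^2\le p+o(1)$ with probability tending to one. Finally, $\|W_v\|_{\rm op}^2\le\|U_v^\top W_v\|^2+\|W_v^\perp\|_{\rm op}^2$. Substituting in (3),
$$\|W\cdot B\|\le(1+o(1))\,D'\Big(1+\frac{pn}{c_K^2q}\Big)^{p/2}.$$
Since $D'>D$ was arbitrary, the theorem follows. ∎

### A.5 Structure-blind analysis

*Proof of Proposition 4.* Flatten the update. The reward becomes $g(\mathbf U^\top\Delta)$, where $\mathbf U\in\mathbb R^{d\times r}$ has orthonormal columns. For a structure-blind algorithm, the law of $(\mathbf U^\top\Delta,\|\Delta\|)$ is unchanged when $\mathbf U$ is rotated. We may therefore take $\mathbf U$ uniformly random.

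This is the flat-vector model, with $(d,r)$ in place of $(n,k)$ and $D=D_2$. Proposition 3 gives the lower bound as in A.3. Factored ES for this model draws only isotropic Gaussian vectors in $\mathbb R^d$, so it is structure-blind. Theorem 2 gives the upper bound. ∎

### A.6 Exact and noisy feedback analysis

*Proof of Proposition 5(a).* We use a standard invariance argument (compare Simchowitz et al., 2018).

**One frame.** Let $U$ be a uniform $n\times k$ frame. Suppose a procedure observes $U^\top x$ for $l$ adaptively chosen vectors $x$, and then outputs a matrix $Y$ with $n$ rows. With the convention $0/0=0$, we claim
$$\mathbb E\big[\|U^\top Y\|^2/\|Y\|^2\big]\le k(l+1)/n .\tag{7}$$

We may assume $l<n$, and by Gram–Schmidt that the vectors $x_1,\dots,x_l$ are orthonormal. Choose a column of $Y$ with probability proportional to its squared norm, and normalize it to $y$. It suffices to bound $\mathbb E\|U^\top y\|^2$. Add an orthonormal vector $x_{l+1}$ so that $y$ lies in the span. Then $\|U^\top y\|^2\le\sum_{i\le l+1}\|U^\top x_i\|^2$.

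A rotation fixing $x_1,\dots,x_i$ preserves both the law of $U$ and the first $i$ observations. Given those observations, $\|U^\top x_{i+1}\|^2$ therefore has mean $(k-\sum_{j\le i}\|U^\top x_j\|^2)/(n-i)$. By induction, every term has unconditional mean $k/n$. This proves (7).

**All frames.** Fix a space $v$, and condition on the seed and all the other frames. Each answer is determined by applying $U_v^\top$ to at most $|\mathcal E|k^{p-1}$ known vectors. So (7) applies with $l=q|\mathcal E|k^{p-1}$, and $k(l+1)\le r(q+1)$.

For each block of the output, apply the $p$ frames one at a time. The tensor to which $U_v^\top$ is applied is a function of the seed, the answers and the other frames. By (7) and Markov's inequality, this step multiplies its squared norm by at most $p|\mathcal E|r(q+1)/(\delta n)$, except with probability $\delta/(p|\mathcal E|)$. A union bound over the $p|\mathcal E|$ steps gives the first assertion. The second follows by flattening as in A.5. ∎

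*Proof of Proposition 5(b).* Proposition 3 with $K=2$ gives the lower bound. For the upper bound we modify A.4.

Decide each comparison by one rollout per side, breaking ties with a fair coin. Given $\xi$, the winning sign has mean $f(A+\sigma\xi,B)-f(A-\sigma\xi,B)$. The latent winner thus has mean
$$E_\sigma(A,B)=\mathbb E\big[(f(A+\sigma\xi,B)-f(A-\sigma\xi,B))\,\xi\big].$$
This function is continuous and has norm at most one. Since $g$ is Lipschitz, dominated convergence gives $E_\sigma/(2\sigma)\to\nabla_Af$.

Put $\beta=\sqrt p/(2\sigma\|\nabla_Af(A_*,B_*)\|)$. By (5), we can fix $\sigma$ so small that $f(\beta E_\sigma(A,B),B)>\tau+4\gamma$ on a neighbourhood of $(A_*,B_*)$. Use this $\sigma$, and replace $\sqrt p/c_K$ by $\beta$ in (2).

In step 2, select the winner by averaging $N_0$ rollouts of each update. All these averages are accurate to $\gamma/2$, except with probability $O(J/N_0)$. The selection then loses at most $\gamma$ in reward.

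The reward argument of A.4 now applies with $F=\beta E_\sigma$, on the set $\|A\|\le\beta+1$. It gives a final reward above $\tau$. The drift argument, with $N=(1-o(1))q/2$, gives $\|\Delta\|=O((1+n/q)^{p/2})$. ∎

### A.7 Alternating ES analysis

*Proof of Proposition 6.* The algorithm uses $T(2N+1)\le q$ comparisons. From $q\ge7kT$ we get $N\ge3k$ and $N\ge q/(4T)$.

Write $\bar u=U_1^\top u$, $\bar v=U_2^\top v$ and $\bar y=U_2^\top y$. A standard Gaussian vector multiplied by any random sign has mean of norm at most $\sqrt{2/\pi}$. Hence, conditionally on everything preceding the respective step,
$$\mathbb E\|\bar u\|^2\le\frac2\pi+\frac kN\le1,\qquad\mathbb E\|\bar v\|^2\le1 .\tag{8}$$

**Progress.** First consider an ideal run, in which steps 1 and 2 use the sign of the directional derivative. Let $\Gamma=\nabla g(X_t)\neq0$. Then
$$\mathbb E[\bar u\mid\bar y]=\sqrt{\tfrac2\pi}\,\frac{\Gamma\bar y}{\|\Gamma\bar y\|},\qquad\mathbb E[\bar v\mid\bar u]=\sqrt{\tfrac2\pi}\,\frac{\Gamma^\top\bar u}{\|\Gamma^\top\bar u\|}.$$
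Here $\Gamma^\top\bar u\ne0$ almost surely, because $\bar u^\top\Gamma\bar y>0$. Using $\|\Gamma^\top\bar u\|\ge\bar u^\top\Gamma\bar y/\|\bar y\|$,
$$\mathbb E[\bar u^\top\Gamma\bar v]\ge\frac2\pi\,\mathbb E\frac{\|\Gamma\bar y\|}{\|\bar y\|}=\frac2\pi\,\frac{\mathbb E\|\Gamma\bar y\|}{\mathbb E\|\bar y\|}\ge\Big(\frac2\pi\Big)^{3/2}\frac{\|\Gamma\|}{\sqrt k}\ge\frac{\|\Gamma\|}{2\sqrt k}.$$
The equality uses the independence of the length and direction of $\bar y$. The next inequality uses $\mathbb E\|\bar y\|\le\sqrt k$ and $\|\Gamma\bar y\|\ge\sum_i s_i(\Gamma)^2|\bar y_i|/\|\Gamma\|$, written in the right singular basis of $\Gamma$.

Let $h_t=\sqrt{g^*-g(X_t)}$ and $a=\sqrt{\mu/(2k)}$, so that $\alpha=a\sqrt\varepsilon\,h_0/L$. The sequence $h_t$ is nonincreasing. While $h_t>\sqrt\varepsilon\,h_0$, smoothness, (8) and $\|\Gamma\|\ge\sqrt{2\mu}\,h_t$ give
$$\mathbb E[h_t^2-h_{t+1}^2\mid X_t]\ge\alpha ah_t-L\alpha^2/2\ge\alpha ah_t/2 .$$
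Since $h_t+h_{t+1}\le2h_t$, it follows that $\mathbb E[h_t-h_{t+1}\mid X_t]\ge\alpha a/4$.

Let $t_*$ be the first time that $h_t\le\sqrt\varepsilon\,h_0$. Summing up to $\min(t_*,T)$ gives
$$\mathbb E\min(t_*,T)\le\frac{4h_0}{\alpha a}=\frac{8\kappa k}{\sqrt\varepsilon}.$$
The ideal run therefore reaches the target with probability at least $0.9$.

**Finite $\sigma$.** Couple the actual and ideal runs through the same perturbations. If $\Gamma=0$ at some round, the iterate is a global maximum and neither run moves again. Otherwise, the finitely many directional derivatives in the ideal run are almost surely nonzero.

So the two runs have the same iterates with probability at least $0.95$ once $\sigma$ is small. This involves only latent variables, whose law does not depend on $n$. For quadratic $g$, a symmetric difference equals $2\sigma$ times the directional derivative, so the runs agree for every $\sigma$.

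**Drift.** The components $u^\perp,v^\perp$ orthogonal to the frames are centred Gaussians, each with mean squared norm at most $n/N$. They are independent of each other, across rounds, and of all latent variables. The acceptance decisions depend only on latent variables, so the cross terms involving these components have mean zero. With (8),
$$\mathbb E\|\Delta\|^2\le\mathbb E\|X_T\|^2+\alpha^2T\Big(\frac{2n}N+\frac{n^2}{N^2}\Big),\qquad\mathbb E\|X_T\|^2\le\alpha^2T^2 .$$
Because $q\le n$, we have $n/N\ge2T$. Hence
$$\mathbb E\|\Delta\|^2\le3\alpha^2Tn^2/N^2\le48\,\alpha^2T^3n^2/q^2 .$$

Smoothness gives $h_0^2\le L\|X^*\|^2/2$ and $\kappa\ge1$. Therefore $\alpha^2\le\varepsilon\|X^*\|^2/(4\kappa k)$ and $T\le81\kappa k/\sqrt\varepsilon$. Substituting,
$$\mathbb E\|\Delta\|^2\le12\cdot81^3\,\kappa^2k^2\varepsilon^{-1/2}\|X^*\|^2\,n^2/q^2 .$$
Markov's inequality gives the drift bound with probability at least $0.9$. The three failure probabilities sum to at most $1/4$. ∎

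### A.8 Forgetting analysis

*Proof of Proposition 7.* The identity follows from $\mathbb E\,C_iC_i^\top=(\sum_j\lambda_{ij})I_n$ and independence.

For a fixed matrix $Y$, the variable $\|C_i^\top Y\|^2$ has the law of $\sum_{j,l}\lambda_{ij}s_l(Y)^2z_{jl}^2$. Its coefficients sum to $\Sigma=(\sum_j\lambda_{ij})\|Y\|^2$, and their Euclidean norm is at most $\Sigma/\sqrt m$. By (F3) with $x=m/16$, this variable is at least $\Sigma/2$ except with probability $e^{-m/16}$.

For a fixed $\Delta$, apply this to $C_1$ with $Y=\Delta$. Then, conditionally on $C_1$, apply it to $C_2$ with $Y=\Delta^\top C_1$. We obtain $\ell(\Delta)\ge\frac14\bar\lambda\|\Delta\|^2$ except with probability $2e^{-m/16}$. Finally, condition on the seed and take a union bound over the at most $K^q$ possible outputs. ∎
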